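# Finite-sample Gaussian tail bounds for nonparametric relative recursive regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Slaoui and Khardani proved that the recursive kernel estimator of the relative regression function is asymptotically normal. We turn this limit theorem into an inequality valid at every sample size. We assume that the kernel is nonnegative, the responses are independent given the covariates, and the regression function satisfies second-order smoothness bounds with known constants. For every $z\ge1$, the estimator then falls short of its target by $z$ standard errors plus an explicit correction with probability at most $1-\Phi(z)$. The design, stepsizes and bandwidths are arbitrary, and only the second inverse moment of the response is needed. The opposite tail obeys the same bound when a bound on an inverse moment of order larger than four is known. Under standard regularity conditions with undersmoothing, the corrections are negligible and both inequalities become equalities in the limit. The main tool is a Gaussian inequality for self-normalized sums of independent centred variables that are bounded below. At levels up to $0.05$ we also find the least monotone boundary for such sums, at each positive integer value of the normalized sum of squares.

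**Keywords:** relative regression, stochastic approximation algorithm, self-normalized sums, finite-sample confidence interval, gamma distribution

**MSC:** 62G08, 62G15, 62L20, 60E15

## 1 Introduction

When a response $Y$ is positive and varies over several orders of magnitude, prediction errors are naturally measured relative to $Y$. Park and Stefanski [19] showed that the best predictor from a covariate $X\in\mathbb R^d$, for the mean squared relative error, is

$$r(x)=\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]}.$$

Kernel estimators of $r$ were introduced in [14]. A recursive version for functional data was studied in [21], and a local linear version for censored data in [4].

For data streams, Slaoui and Khardani [22] proposed an estimator $r_n$ that is updated as each observation arrives. Their Theorem 2 establishes its asymptotic normality. Under undersmoothing it gives, for an explicit sequence $\sigma_n$ and the standard normal distribution function $\Phi$,

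$$\mathbb P\big(\pm(r(x)-r_n(x))\ge z\sigma_n\big)\longrightarrow 1-\Phi(z). \tag{1}$$

Their confidence interval rests on this limit. However, (1) gives no guarantee at any particular $n$. This matters here, because only observations near $x$ are used and the variable $Y^{-2}$ is typically very skewed.

In this paper we replace (1), for $z\ge1$, by

$$\mathbb P\big(\pm(r(x)-r_n(x))\ge \Delta_n^{\pm}(z)\big)\le 1-\Phi(z)\qquad\text{for every } n. \tag{2}$$

The margins $\Delta_n^\pm(z)$ are explicit and are computed recursively from $d+9$ numbers. We need a nonnegative kernel, conditionally independent responses and known smoothness bounds for $r$. With the plus sign, nothing else is needed beyond the existence of $r$. With the minus sign, we also use a known bound on an inverse moment of order larger than four, and we show that some information of this kind is indispensable. Under regularity conditions like those of [22] and undersmoothing, $\Delta_n^\pm(z)/\sigma_n\to z$ in probability. Finite-sample validity therefore costs nothing to first order.

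The proof uses the following inequality. If $\zeta_1,\dots,\zeta_n$ are independent, centred and at least $-c$, where $c>0$, then

$$\mathbb P\Big(\sum_k\zeta_k\ge z\Big(\sum_k\zeta_k^2\Big)^{1/2}+\frac c2\,(z+\sqrt3)^2\Big)\le1-\Phi(z),\qquad z\ge1.$$

To our knowledge, this inequality and (2) are new. Empirical Bernstein inequalities [12, 16] hold for every $n$, but at level $\delta$ they replace the normal quantile by at least $\sqrt{2\log(1/\delta)}$. Self-normalized Cramér theorems [13] give the normal tail up to a factor that depends on unknown higher moments. For bounded i.i.d. observations, intervals that are both valid and asymptotically efficient were constructed in [1, 20].

The closest work concerns the test of Gaffke [6] for means of nonnegative variables. Vlassis and Thomas [24] recently proved that it is valid, and its efficiency for bounded data is studied in [17]. We use the theorem of [24] as Lemma 1. Gaffke's statistic depends on every summand separately, whereas a recursive procedure retains only a few sums. We bound it in terms of the sum and the sum of squares, through an extremal property of the gamma law (Lemma 2).

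Comparisons of gamma combinations by moving two coefficients at a time go back to [3, 23]. Hallman [9] obtained such comparisons at fixed variance, in a tail region defined through inflection points. Our contribution to that problem is an explicit region that starts at about one standard deviation and allows arbitrarily large negative coefficients.

Section 2 presents the estimator and the margins. Section 3 states the assumptions and results, and Section 4 gives two examples. Section 5 concludes, and Section 6 contains the proofs.

## 2 Presentation of estimates

We observe $(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times(0,\infty)$ and fix a point $x$. Given a kernel $K$, stepsizes $(\gamma_n)$ and bandwidths $(h_n)$, put

$$w_{nk}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j),\qquad A_{nk}=w_{nk}h_k^{-d}K\Big(\frac{x-X_k}{h_k}\Big).$$

Sums over $k$ run from $1$ to $n$. The estimator of [22] is

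$$r_n=r_n(x)=\frac{\phi_n}{\psi_n},\qquad \phi_n=\sum_kA_{nk}Y_k^{-1},\qquad \psi_n=\sum_kA_{nk}Y_k^{-2},$$

with the convention $0/0=0$. Its plug-in standard error is

$$s_n=\frac{V_n}{\psi_n},\qquad V_n^2=\sum_kA_{nk}^2\big(r_nY_k^{-2}-Y_k^{-1}\big)^2.$$

The corrections involve constants $L_0,L_1,L_2,\Lambda,p$, specified in Section 3, and the statistics

$$M_n^2=\sum_kA_{nk}^2Y_k^{-4},\qquad W_n^2=L_1^2\sum_kA_{nk}^2Y_k^{-4}|X_k-x|^2,$$

$$B_n=L_1\Big|\sum_kA_{nk}Y_k^{-2}(X_k-x)\Big|+L_2\sum_kA_{nk}Y_k^{-2}|X_k-x|^2.$$

Let $\|A_n\|_p$ be the $\ell^p$ norm of $(A_{n1},\dots,A_{nn})$. With $\kappa(z)=(z+\sqrt3)^2/2$ and $T_n=B_n+zW_n$, define

$$\Delta_n^+(z)=\frac{zV_n+r_nT_n+\kappa(z)L_0\|A_n\|_\infty/(4r_n)}{\psi_n-zM_n-T_n}, \tag{3}$$

$$\Delta_n^-(z)=\frac{zV_n+r_nT_n+\frac32\kappa(z)L_0\Lambda\|A_n\|_p\,r_n}{\psi_n-zM_n}. \tag{4}$$

A margin is set to $+\infty$ when its denominator is not positive.

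All these quantities are recursive. Indeed, $A_{nk}=(1-\gamma_n)A_{n-1,k}$ for $k<n$, so each sum is updated by multiplying it by a power of $1-\gamma_n$ and adding one term. For $V_n$ we keep the three sums $\sum_kA_{nk}^2Y_k^{-j}$, $j=2,3,4$. Finally, $\|A_n\|_\infty=\max\{(1-\gamma_n)\|A_{n-1}\|_\infty,A_{nn}\}$. In total, $d+9$ numbers are stored.

## 3 Assumptions and main results

The asymptotic statements use the following class of sequences, from [7].

**Definition 1.** A positive sequence $(v_n)$ belongs to $\mathcal{GS}(v^*)$ if $n(1-v_{n-1}/v_n)\to v^*$.

The finite-sample results use the following assumptions.

**(A1)** Given $\mathbf X=(X_k)_{k\ge1}$, the responses are independent, with $\mathbb E[Y_k^{-2}\mid\mathbf X]<\infty$ and $\mathbb E[Y_k^{-1}\mid\mathbf X]=r(X_k)\,\mathbb E[Y_k^{-2}\mid\mathbf X]$.

**(A2)** $K$ is measurable, bounded and nonnegative, $\gamma_k\in(0,1]$ and $h_k>0$.

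**(A3)** We have $r(x)>0$. There are known constants $L_0\ge1$ and $L_1,L_2\ge0$, and an unknown vector $b$ with $|b|\le L_1$, such that almost surely every $u=X_k$ with $A_{nk}>0$ satisfies

$$\frac1{L_0}\le\frac{r(u)}{r(x)}\le L_0,\qquad\Big|\frac{r(u)}{r(x)}-1\Big|\le L_1|u-x|,\qquad\Big|\frac{r(u)}{r(x)}-1-b\cdot(u-x)\Big|\le L_2|u-x|^2.$$

**(A4)** There are known $p\in(2,\infty]$ and $\Lambda<\infty$ such that the conditional $L^p$ norm of $Y_k^{-2}$ given $\mathbf X$ is at most $\Lambda$ whenever $A_{nk}>0$.

Two further assumptions serve only to describe the margins for large $n$.

**(A5)** *i)* The pairs $(X_k,Y_k)$ are i.i.d. and $X$ has a density $f$.

*ii)* Put $m_j(u)=f(u)\mathbb E[Y^{-j}\mid X=u]$ and $\psi=m_2$. The functions $m_0$ and $m_q$ are bounded for some $q>4$, the functions $m_3$ and $m_4$ are continuous at $x$, and $|\psi(u)-\psi(x)|\le C|u-x|$ for all $u$.

*iii)* $\psi(x)>0$ and $\mathcal V(x):=(m_2-2rm_3+r^2m_4)(x)/\psi^2(x)>0$.

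*iv)* $\int K=1$, $\int yK(y)\,dy=0$ and $\int|y|^2K(y)\,dy<\infty$.

**(A6)** $(\gamma_n)\in\mathcal{GS}(-\alpha)$ and $(h_n)\in\mathcal{GS}(-a)$, with $\alpha\in(1/2,1]$ and $a\in(0,\alpha/d)$. The limit $\xi=\lim(n\gamma_n)^{-1}$ exists and satisfies $(\alpha-ad)\xi<2$.

**Discussion of the assumptions**

Assumption (A1) holds for i.i.d. pairs whenever $\mathbb E[Y^{-2}\mid X]$ is finite. It also allows deterministic or dependent covariates. Assumption (A3) holds with some constants if the kernel windows lie in a closed ball centred at $x$ on which $r$ is positive and twice continuously differentiable. Knowledge of smoothness constants is the usual price of uniformly valid nonparametric intervals [15].

The case $p=\infty$ of (A4) is a known positive lower bound on the response. Assumptions (A5) and (A6) are of the type used in [22]. Unlike [22], we do not allow kernels that take negative values.

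We write $R(K)=\int K^2$ and

$$\sigma_n^2=\frac{\gamma_nh_n^{-d}R(K)\mathcal V(x)}{2-(\alpha-ad)\xi},\qquad\varepsilon_n=\max_{k\le n}w_{nk}h_k^{-d},\qquad\beta_n=\sum_kw_{nk}h_k^2.$$

Thus $\sigma_n^2$ is the asymptotic variance in Theorem 2 of [22].

### 3.1 Results on the relative recursive regression estimator

**Theorem 1 (Gaussian tails at every sample size).** *Let (A1)–(A3) hold. For every $n\ge1$ and $z\ge1$,*

$$\mathbb P\big(r(x)-r_n(x)\ge\Delta_n^+(z)\big)\le1-\Phi(z). \tag{5}$$

*If (A4) also holds, then*

$$\mathbb P\big(r_n(x)-r(x)\ge\Delta_n^-(z)\big)\le1-\Phi(z). \tag{6}$$

*Both inequalities also hold conditionally on $\mathbf X$.*

The proof uses only that the weights $A_{nk}$ are nonnegative functions of $\mathbf X$. It therefore also covers the non-recursive local constant estimator of [14], and bandwidths chosen from the covariates.

The next theorem compares the margins with those given by the normal approximation.

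**Theorem 2 (Asymptotic exactness).** *Let (A1)–(A3), (A5) and (A6) hold, and fix $p\in(2,\infty]$ and $\Lambda$ in (4).*

1. *We have $s_n/\sigma_n\to1$ in probability and $\varepsilon_n=o(\sigma_n)$. If $z_n\ge1$ and $z_n^2\varepsilon_n\to0$, then*
$$\Delta_n^+(z_n)=z_ns_n+O_{\mathbb P}(z_n^2\varepsilon_n+\beta_n).$$
*For fixed $z\ge1$, we have $\Delta_n^-(z)=zs_n+o_{\mathbb P}(\sigma_n)+O_{\mathbb P}(\beta_n)$.*

2. *If $\gamma_n^{-1}h_n^{d+4}\to0$ and $z\ge1$ is fixed, then $\Delta_n^\pm(z)/\sigma_n\to z$ in probability, and the probabilities in (5) and (6) converge to $1-\Phi(z)$.*

For $\gamma_n=1/n$ and $h_n=n^{-a}$ with $a<1/2$, we have $\varepsilon_n=1/(nh_n^d)$ and $\beta_n=O(h_n^2)$. Apart from the allowance for bias, the correction in (3) is then of the order of the variance of $r_n$. The two theorems immediately give the following corollary.

**Corollary 1.** *Under (A1)–(A4), for every $n$ and $z\ge1$, the interval*

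$$\big[r_n(x)-\Delta_n^-(z),\ r_n(x)+\Delta_n^+(z)\big]$$

*contains $r(x)$ with probability at least $2\Phi(z)-1$. Suppose also that (A5) and (A6) hold. If $\gamma_n^{-1}h_n^{d+4}\to0$, its length is $2z\sigma_n(1+o_{\mathbb P}(1))$. If $\gamma_n=1/n$ and $h_n=n^{-1/(d+4)}$, its length is $O_{\mathbb P}(n^{-2/(d+4)})$.*

Assumption (A4) cannot simply be dropped from (6). This is an instance of the phenomenon found by Bahadur and Savage [2].

**Proposition 1.** *Fix $n$, $\delta\in(0,1)$ and the law of $X$. Consider all i.i.d. models in which $Y$ is independent of $X$ and has finite inverse moments of every order. If a statistic $\underline r$ satisfies $\mathbb P(\underline r>r(x))\le\delta$ in all these models, then $\mathbb P(\underline r>0)\le\delta$ in all of them.*

### 3.2 Results on self-normalized sums

Let $\Gamma_m$ be a gamma variable with shape $m$ and scale $1$. For an integer $j\ge0$, define $\lambda_\delta(j)$ by $\mathbb P(\Gamma_{j+1}\ge\lambda_\delta(j))=\delta$. This is Garwood's upper confidence limit [8] for a Poisson mean when the count $j$ is observed. Put $Q_\delta(j)=\lambda_\delta(j)-j$.

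**Theorem 3.** *Let $c>0$, and let $\zeta_1,\dots,\zeta_n$ be independent with $\zeta_k\ge-c$ and $\mathbb E\zeta_k\le0$. Put $S=\sum_k\zeta_k$ and $V=(\sum_k\zeta_k^2)^{1/2}$. For every $z\ge1$,*

$$\mathbb P\big(S\ge zV+c\,\kappa(z)\big)\le1-\Phi(z). \tag{7}$$

*For every $\delta\in(0,0.05]$,*

$$\mathbb P\big(S\ge c\,Q_\delta(\lceil V^2/c^2\rceil)\big)\le\delta. \tag{8}$$

No second moment is assumed. Both the range of $z$ in (7) and the boundary in (8) are sharp, in the following sense.

**Proposition 2.** *Take $c=1$.*

1. *For every $z\in(0,1)$ and $C<\infty$, there are variables as in Theorem 3 with $\mathbb P(S\ge zV+C)>1-\Phi(z)$.*
2. *Let $\delta\in(0,1)$. If $Q$ is nondecreasing and $\mathbb P(S\ge Q(V^2))\le\delta$ for all $n$ and all variables as in Theorem 3, then $Q(j)\ge Q_\delta(j)$ for every integer $j\ge1$.*

## 4 Examples

**Size of the boundary.** Take $c=1$, $\delta=0.05$ and $V^2=100$. The normal approximation gives the critical value $16.45$. The value in (8), which is valid for every law and cannot be lowered, is $18.08$. The leading term $V\sqrt{2\log(1/\delta)}$ of an empirical Bernstein bound is already $24.48$.

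**Need for the correction.** Suppose that all $X_k$ equal $x$ and all $A_{nk}$ are equal and positive, so that we may take $L_0=1$ and $L_1=L_2=0$. Let $Y=2$ with probability $\eta$ and $Y=1$ otherwise. Then

$$r(x)=\frac{1-\eta/2}{1-3\eta/4}\ge1+\frac\eta4.$$

On the sample consisting only of ones, $r_n=1$ and $s_n=0$. The coverage of the uncorrected limit $r_n+zs_n$ therefore tends to zero as $\eta\to0$, for any fixed $n$.

That sample has probability larger than $\delta$ whenever $\eta<1-\delta^{1/n}$. Every upper limit of level $1-\delta$ must therefore exceed $r_n$ on it by at least

$$\frac{1-\delta^{1/n}}4\sim\frac{\log(1/\delta)}{4n}.$$

For $n>z^2$, our margin on this sample is $\kappa(z)/\{4(n-z\sqrt n)\}$. With $\delta=1-\Phi(z)$, we have $\kappa(z)\sim\log(1/\delta)$ as $z\to\infty$. The last term in the numerator of (3) thus has the right order in $n$, and the right constant for large $z$.

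## 5 Conclusion

With a nonnegative kernel and known smoothness bounds, the normal approximation for the relative recursive estimator can be made into a guarantee at every sample size, for all $z\ge1$. The upper confidence limit needs no inverse moment beyond the second. The lower limit uses a known bound on a moment of order larger than four. Both are computed with fixed memory, and in regular undersmoothed models they agree to first order with the limits given by the central limit theorem.

The results concern a fixed point and a fixed sample size. They do not cover stopping rules or bandwidths that depend on the responses, and these are natural directions for further work.

## 6 Proofs

Throughout, $e,e',e_0,e_1,\dots$ are independent standard exponential variables, independent of everything else. We first state four lemmas. The first was conjectured in [6] and proved in [24].

**Lemma 1 (Gaffke; Vlassis and Thomas).** *For $y\in\mathbb R^n$, let $\pi(y)=\mathbb P(\sum_ky_ke_k\le e_0)$. If the $\zeta_k$ are independent, $\zeta_k\ge-1$ and $\mathbb E\zeta_k\le0$, then $\mathbb P(\pi(\zeta_1,\dots,\zeta_n)\le\delta)\le\delta$ for all $\delta\in(0,1)$.*

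The second lemma is the main step.

**Lemma 2.** *Let $m\ge1$ be an integer and $t\ge1+\sqrt{m+1}$. If $\omega_1,\dots,\omega_N\in(-\infty,1]$ and $\sum_i\omega_i^2\le m$, then*

$$\mathbb P\Big(\sum_i\omega_i(e_i-1)\ge t\Big)\le\mathbb P(\Gamma_m-m\ge t).$$

The third is a consequence of the known signed-root comparison for the gamma law [10].

**Lemma 3.** *For $m>0$ and $z\ge0$, we have $\mathbb P(\Gamma_m-m\ge z\sqrt m+z^2/2)\le1-\Phi(z)$.*

These three lemmas are proved in Sections 6.6–6.8. The last is Lemma 2 of [18], also stated in [22], written in our notation.

**Lemma 4.** *Assume (A6). Let $(v_n)\in\mathcal{GS}(v^*)$, let $j>0$ satisfy $j-v^*\xi>0$, and let $\theta_n\to\theta\in\mathbb R$. Then*

$$v_n\sum_kw_{nk}^j\gamma_k^{1-j}v_k^{-1}\theta_k\longrightarrow\frac{\theta}{j-v^*\xi}.$$

### 6.1 Proof of Theorem 1

We use Theorem 3, which is proved in Section 6.4, and work conditionally on $\mathbf X$. If all weights vanish, both margins are infinite and there is nothing to prove. Otherwise, write $r=r(x)$ and $\kappa=\kappa(z)$, and put

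$$\zeta_k=A_{nk}\big(r(X_k)Y_k^{-2}-Y_k^{-1}\big),\qquad S=\sum_k\zeta_k,\qquad V^2=\sum_k\zeta_k^2.$$

By (A1), the $\zeta_k$ are independent and centred. By (A3) and the triangle inequality in $\ell^2$,

$$|S-(r-r_n)\psi_n|\le rB_n,\qquad|V-V_n|\le rW_n+|r-r_n|M_n. \tag{9}$$

*Proof of (5).* For $\theta>0$ and all real $y$, we have $\theta y^2-y\ge-1/(4\theta)$. Hence $\zeta_k\ge-c$ with $c=L_0\|A_n\|_\infty/(4r)$. By (7), the event $S<zV+\kappa c$ has probability at least $\Phi(z)$.

Suppose that this event occurs and that $\eta=r-r_n\ge0$. Then (9) and $1/r\le1/r_n$ give

$$\eta\psi_n<zV_n+z\eta M_n+(r_n+\eta)T_n+\frac{\kappa L_0\|A_n\|_\infty}{4r_n}.$$

Thus $\eta<\Delta_n^+(z)$. The same conclusion is trivial when $\eta<0$.

*Proof of (6).* Now put

$$c=L_0r\Lambda\|A_n\|_p,\qquad\mu_k=\mathbb E(\zeta_k-c)_+,\qquad\mu=\sum_k\mu_k.$$

We have $\zeta_k\le L_0rA_{nk}Y_k^{-2}$. If $p=\infty$, this gives $\mu=0$. If $p<\infty$, it gives $\sum_k\mathbb E(\zeta_k)_+^p\le c^p$. Since $(y-c)_+\le y_+^p/(4c^{p-1})$, we obtain $\mu\le c/4$ in both cases.

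The variables $-\min(\zeta_k,c)-\mu_k$ are independent, centred and at least $-(c+\mu)$. Their sum is at least $-S-\mu$, and their $\ell^2$ norm is at most $V+\mu$. By (7) and $\kappa\ge1+z$, with probability at least $\Phi(z)$,

$$-S<zV+(1+z)\mu+\kappa(c+\mu)\le zV+\tfrac32\kappa c.$$

On this event, if $\eta=r_n-r\ge0$, then (9) and $r\le r_n$ give

$$\eta(\psi_n-zM_n)<zV_n+r_nT_n+\tfrac32\kappa L_0\Lambda\|A_n\|_p\,r_n.$$

Hence $\eta<\Delta_n^-(z)$. ∎

### 6.2 Proof of Theorem 2

*The weights.* Put $g_n=\gamma_nh_n^{-d}$, which tends to zero, and $\chi_n=\sum_kw_{nk}^2h_k^{2-d}$. Lemma 4 gives

$$\sum_kw_{nk}\to1,\qquad\beta_n\to0,\qquad\sum_kw_{nk}^2h_k^{-d}\sim\frac{g_n}{2-(\alpha-ad)\xi},\qquad\chi_n=o(\sigma_n^2).$$

Moreover $\sigma_n^2=O(\varepsilon_n)$ and $\chi_n\le\varepsilon_n\beta_n$.

The ratio $\rho_n=\varepsilon_n/\sqrt{g_n}$ satisfies

$$\rho_n=\max\big\{(1-\gamma_n)\sqrt{g_{n-1}/g_n}\;\rho_{n-1},\ \sqrt{g_n}\big\}.$$

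The factor multiplying $\rho_{n-1}$ equals $1-\{1-(\alpha-ad)\xi/2+o(1)\}\gamma_n$. Since $(\alpha-ad)\xi<2$, $\sum\gamma_n=\infty$ and $g_n\to0$, it follows that $\rho_n\to0$. Thus $\varepsilon_n=o(\sigma_n)$.

*The statistics.* The functions $m_j$, $0\le j\le q$, are bounded. The substitution $u=x-h_ky$ gives $\mathbb EM_n^2=O(\sigma_n^2)$, $\mathbb EW_n^2=O(\chi_n)$ and $\mathbb E\psi_n\to\psi(x)$. As $\operatorname{Var}\psi_n\le\mathbb EM_n^2$, we have $\psi_n\to\psi(x)$ in probability.

The vector sum in $B_n$ has total variance $O(\chi_n)$ and mean

$$-\sum_kw_{nk}h_k\int yK(y)\{\psi(x-h_ky)-\psi(x)\}\,dy=O(\beta_n).$$

The other sum in $B_n$ has mean $O(\beta_n)$. Consequently, with $z=z_n\ge1$,

$$B_n=O_{\mathbb P}(\beta_n+\sqrt{\chi_n}),\qquad T_n=O_{\mathbb P}\big(\beta_n+z_n\sqrt{\varepsilon_n\beta_n}\big)=O_{\mathbb P}(\beta_n+z_n^2\varepsilon_n). \tag{10}$$

Also $\|A_n\|_\infty\le C\varepsilon_n$, and $\mathbb E\|A_n\|_p^p\le C\varepsilon_n^{p-2}\sigma_n^2$ for finite $p$. Hence $\|A_n\|_p=o_{\mathbb P}(\sigma_n)$.

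*Normal approximation.* This step is the Lyapunov argument of [22]. Dominated convergence and Lemma 4 give

$$\sum_k\mathbb E\big[A_{nk}^2(r(x)Y_k^{-2}-Y_k^{-1})^2\big]\sim\psi^2(x)\sigma_n^2.$$

Replacing $r(x)$ by $r(X_k)$ changes the square root of the left side by at most $r(x)(\mathbb EW_n^2)^{1/2}=o(\sigma_n)$. The variables $\zeta_k$ of Section 6.1 therefore satisfy $\sum_k\mathbb E\zeta_k^2\sim\psi^2(x)\sigma_n^2$.

Since $|\zeta_k|\le CA_{nk}(1+Y_k^{-2})$,

$$\sum_k\mathbb E|\zeta_k|^{q/2}\le C\varepsilon_n^{q/2-2}\sigma_n^2=o(\sigma_n^{q/2}).$$

This Lyapunov condition gives both the central limit theorem for $S$ and the weak law for $V^2$:

$$\frac S{\psi(x)\sigma_n}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\frac V{\psi(x)\sigma_n}\xrightarrow{\mathbb P}1.$$

By (9), $r_n\to r(x)$ in probability and $V_n=V+o_{\mathbb P}(\sigma_n)$. Hence $s_n/\sigma_n\to1$ in probability.

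*The margins.* By (10), the numerator of (3) is $z_nV_n+O_{\mathbb P}(\beta_n+z_n^2\varepsilon_n)$. Its denominator is $\psi_n-O_{\mathbb P}(z_n\sigma_n+\beta_n+z_n^2\varepsilon_n)$. Since $z_n^2\sigma_n^2=O(z_n^2\varepsilon_n)\to0$, the expansion of $\Delta_n^+$ follows. That of $\Delta_n^-$ follows in the same way, using $\|A_n\|_p=o_{\mathbb P}(\sigma_n)$.

Finally, suppose that $\gamma_n^{-1}h_n^{d+4}\to0$. Lemma 4 with $j=1$, $v_n=g_n^{-1/2}$ and $\theta_n=h_n^2g_n^{-1/2}$ gives $\beta_n=o(\sigma_n)$. Therefore $\Delta_n^\pm(z)/\sigma_n\to z$ in probability. By (9) and (10), $(r(x)-r_n)/\sigma_n$ is asymptotically standard normal. Slutsky's lemma completes the proof. ∎

### 6.3 Proof of Proposition 1

Fix a model of the class. Multiply each response, independently, by $\eta$ with probability $\eta$. The new model is in the class, and its constant regression function is

$$r_\eta=r(x)\,\frac{2-\eta}{1-\eta+1/\eta}\longrightarrow0\qquad(\eta\to0).$$

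The two laws of the sample are within $n\eta$ in total variation. In the original model, therefore, $\mathbb P(\underline r>r_\eta)\le\delta+n\eta$. Let $\eta\to0$. ∎

### 6.4 Proof of Theorem 3

By scaling, take $c=1$. Put $m=1+\lceil V^2\rceil$ and $(\omega_0,\dots,\omega_n)=(1,-\zeta_1,\dots,-\zeta_n)$. These coefficients are at most $1$, and their squares sum to at most $m$. With $\zeta$ held fixed,

$$\pi(\zeta)=\mathbb P\Big(\sum_{i=0}^n\omega_i(e_i-1)\ge S-1\Big).$$

Lemma 2 shows that, still with $\zeta$ fixed,

$$\pi(\zeta)\le\mathbb P(\Gamma_m-m\ge S-1)\qquad\text{whenever } S-1\ge1+\sqrt{m+1}. \tag{11}$$

On the event in (7), since $m+1\le V^2+3$,

$$S-1\ge z(V+\sqrt3)+\frac{z^2+1}2\ge z\sqrt{m+1}+\frac{z^2+1}2.$$

For $z\ge1$, the right side is at least $1+\sqrt{m+1}$ and at least $z\sqrt m+z^2/2$. By (11) and Lemma 3, $\pi(\zeta)\le1-\Phi(z)$. Lemma 1 now gives (7).

For (8), we first check that

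$$\mathbb P\big(\Gamma_m-m\ge1+\sqrt{m+1}\big)>0.05\qquad\text{for all integers } m\ge2. \tag{12}$$

For $m=2$ the probability is $(4+\sqrt3)\exp(-3-\sqrt3)>0.0504$. For $m=3$ it is $25\exp(-6)>0.06$. For $m\ge4$, apply Lemma 2 to $N$ coefficients equal to $\sqrt{m/N}$ and let $N\to\infty$. This bounds the probability below by

$$1-\Phi\Big(\frac{1+\sqrt{m+1}}{\sqrt m}\Big)\ge1-\Phi(1.62)>0.052.$$

On the event in (8) we have $V>0$, because $Q_\delta(0)>0$. Hence $m\ge2$ and

$$S-1\ge\lambda_\delta(m-1)-m\ge1+\sqrt{m+1},$$

where the last step is (12). By (11), $\pi(\zeta)\le\delta$, and Lemma 1 gives (8). ∎

### 6.5 Proof of Proposition 2

Let $I_1,\dots,I_n$ be independent Bernoulli variables with mean $\lambda/n$, and let $N$ be their sum. As $n\to\infty$, $\mathbb P(N\ge j)\to\mathbb P(\Gamma_j\le\lambda)$ for each $j\ge1$.

*Part 1.* The one-term Edgeworth expansion [5, Section XVI.4] gives, as $j\to\infty$,

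$$\mathbb P(\Gamma_j\le j-z\sqrt j)=1-\Phi(z)+\frac{(1-z^2)\Phi'(z)}{3\sqrt j}+o(j^{-1/2}).$$

Since $z<1$, we can choose $j$ and $0<\lambda<j-z\sqrt j$ with $\mathbb P(\Gamma_j\le\lambda)>1-\Phi(z)$.

Take $\zeta_k=M(I_k-\lambda/n)$ with $n\ge M\lambda$. On $\{N\ge j\}$ we have $V\le M\sqrt N$, and so

$$S-zV\ge M(N-z\sqrt N-\lambda)\ge M(j-z\sqrt j-\lambda).$$

Choose $M$ so that the right side exceeds $C$, and then take $n$ large.

*Part 2.* Take $0<\lambda<\lambda_\delta(j)$, $\eta\in(0,1)$ and $\zeta_k=\eta(\lambda/n-I_k)$. For large $n$, the event $\{N\le j\}$ has probability larger than $\delta$. On it, $V^2\le\eta^2(j+\lambda^2/n)\le j$ and $S\ge\eta(\lambda-j)$. Hence $Q(j)>\eta(\lambda-j)$. Let $\eta\uparrow1$ and $\lambda\uparrow\lambda_\delta(j)$. ∎

### 6.6 Proof of Lemma 1

We begin with facts that are also used in the next subsection. Let $g$ be the density of a linear combination $U$ of independent exponential variables, possibly with a constant and an independent normal term added. It is log-concave, being a convolution of log-concave densities.

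By Fourier inversion, $g$ is smooth if there is a normal term, and of class $C^{j-2}$ if there are $j\ge2$ nonzero exponential terms. The corresponding derivatives vanish at infinity. Write $g_s$ for the density of $U+se$, with $g_0=g$, and $D$ for differentiation. Then

$$g_s(y)=\mathbb E\,g(y-se),\qquad g=(1+sD)g_s. \tag{13}$$

The following argument uses the chain construction of Vlassis and Thomas [24]. We include it to keep the paper self-contained.

*Reduction.* The function $\pi$ is nonincreasing in each coordinate, so we may replace $\zeta_k$ by $\zeta_k-\mathbb E\zeta_k$. Every centred law on $[-1,\infty)$ is a mixture of centred laws on at most two points of that interval. After conditioning, discarding null variables and relabelling, we may therefore assume that

$$\zeta_k\in\{-u_k,v_k\},\qquad\mathbb P(\zeta_k=v_k)=\frac{u_k}{u_k+v_k},\qquad v_k>0,\qquad1\ge u_1\ge\dots\ge u_n>0.$$

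For $I\subset\{1,\dots,k\}$, put

$$Z_{k,I}=e_0+\sum_{i\le k,\ i\notin I}u_ie_i-\sum_{i\in I}v_ie_i.$$

To a maximal chain $\emptyset=I_0\subset\dots\subset I_k=\{1,\dots,k\}$, attach the *chain law* that gives $\{I_j,\dots,I_k\}$ the mass $F_j=\mathbb P(Z_{k,I_j}\ge0)$.

The family $\{I:\mathbb P(Z_{n,I}\ge0)\le\delta\}$ is increasing for inclusion, and it has mass at most $\delta$ under every chain law on $\{1,\dots,n\}$. It thus suffices to show that the law of $\{i\le k:\zeta_i>0\}$ is stochastically dominated by a mixture of chain laws. This is trivial for $k=0$, and we proceed by induction.

*Induction step.* Put $u=u_{k+1}$, $v=v_{k+1}$ and $\rho=u/(u+v)$. It is enough to dominate the law obtained from one chain law on $\{1,\dots,k\}$ by adding $k+1$ independently with probability $\rho$. Write $Z_j=Z_{k,I_j}$ and

$$F_j^+=\mathbb P(Z_j+ue\ge0),\qquad F_j^-=\mathbb P(Z_j-ve\ge0),\qquad\theta_j=\frac{F_j-F_j^-}{F_j^+-F_j^-}.$$

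Then $F_j^-<F_j\le F_j^+$ and $\theta_0=1$. Set $F_{k+1}=F_{k+1}^-=\theta_{k+1}=0$. We claim that, for $0\le j\le k$,

$$\theta_{j+1}\le\theta_j,\qquad(1-\theta_{j+1})(F_j^--F_{j+1}^-)\ge\rho\,(F_j-F_{j+1}). \tag{14}$$

For $j=k$, the lack of memory of $e_0$ gives $F_k^-=F_k/(1+v)$. This is at least $\rho F_k$ because $u\le1$.

For $j<k$, let $I_{j+1}=I_j\cup\{i\}$, so that $Z_j=U+u_ie_i$ and $Z_{j+1}=U-v_ie_i$ for a common $U$. Let $g$ be the density of $U$ plus four independent exponential terms with coefficients $u_i,-v_i,u,-v$. Put

$$H_1(s)=[(1+sD)g](0),\qquad H_2(s)=[(1-vD)(1+sD)g](0).$$

Removing exponential terms by (13) and integrating over $[0,\infty)$ gives

$$\begin{aligned}
F_j^+-F_j&=uH_2(-v_i),&F_j^+-F_j^-&=(u+v)H_1(-v_i),\\
F_{j+1}^+-F_{j+1}&=uH_2(u_i),&F_{j+1}^+-F_{j+1}^-&=(u+v)H_1(u_i),\\
F_j-F_{j+1}&=(u_i+v_i)H_2(u),&F_j^--F_{j+1}^-&=(u_i+v_i)H_1(u).
\end{aligned}$$

The affine function $H_1$ is positive at both ends of $[-v_i,u_i]$, hence throughout. On this interval, log-concavity gives

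$$(H_2/H_1)'=v\,\frac{g'(0)^2-g(0)g''(0)}{H_1^2}\ge0.$$

Now $1-\theta_j=\rho(H_2/H_1)(-v_i)$ and $1-\theta_{j+1}=\rho(H_2/H_1)(u_i)$. Since $-v_i<u\le u_i$, both parts of (14) follow.

Choose a random $J\in\{0,\dots,k\}$ with $\mathbb P(J\ge j)=\theta_j$, and mix over $J$ the laws of the chains

$$I_0,\dots,I_J,\ I_J\cup\{k+1\},\dots,I_k\cup\{k+1\}.$$

Under this mixture, the random set contains $I_j$ with probability $\theta_jF_j^++(1-\theta_j)F_j^-=F_j$. Its trace on $\{1,\dots,k\}$ therefore has the original chain law.

The set $I_j\cup\{k+1\}$ has mass $(1-\theta_{j+1})(F_j^--F_{j+1}^-)$. By (14), given the trace, $k+1$ is included with probability at least $\rho$. This is the required domination. ∎

### 6.7 Proof of Lemma 2

We enlarge the family by a normal term. For $v\ge0$ and an independent standard normal $Z$, put

$$G=\sum_i\omega_i(e_i-1)+\sqrt v\,Z,\qquad\Psi(\omega,v)=\mathbb P(G\ge t).$$

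The function $\Psi$ is continuous, since $G$ has no atom at $t>0$. Let $g$ be the density of $G$. Its characteristic function at $\tau$ is

$$\exp(-v\tau^2/2)\prod_j\frac{\exp(-\mathrm i\omega_j\tau)}{1-\mathrm i\omega_j\tau}.$$

Suppose that $v>0$ or that at least two coefficients are nonzero. Differentiating in $\tau$, or in the parameters, and inverting gives

$$yg(y)=-\sum_i\omega_i^2g_{\omega_i}'(y)-vg'(y), \tag{15}$$

$$\frac{\partial\Psi}{\partial(\omega_i^2)}=-\frac12g_{\omega_i}'(t)\quad(\omega_i\ne0),\qquad\frac{\partial\Psi}{\partial v}=-\frac12g'(t)\quad(v>0). \tag{16}$$

Terms with zero coefficient are omitted in (15), and the sign of $\omega_i$ is held fixed in (16).

*Step 1: shape of $g$ when $v>0$.* The functions $g'$ and $g''$ have at most one and two zeros respectively. This is classical [11], and the proof is short. It holds for a normal density. Moreover, by (13),

$$\big(\exp(y/s)\,g_s^{(j)}(y)\big)'=s^{-1}\exp(y/s)\,g^{(j)}(y),$$

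and $\exp(y/s)g_s^{(j)}(y)$ tends to zero at one end of the line. By Rolle's theorem, adding an exponential term cannot increase the number of zeros.

Consequently there are points $y_1<y_0<y_2$ such that $y_0$ is the unique mode, $g''<0$ on $(y_1,y_2)$, and $g''>0$ outside $[y_1,y_2]$.

Put $\delta_i=g(y_0)-g_{\omega_i}(y_0)\ge0$. By (13), identity (15) and its derivative at $y_0$ read

$$y_0g(y_0)=-\sum_i\omega_i\delta_i,\qquad g(y_0)=\sum_i\delta_i-vg''(y_0)\ge\sum_i\delta_i.$$

Therefore

$$|y_0|\le\max_i|\omega_i|. \tag{17}$$

*Step 2: removal of negative coefficients.* Fix $\eta\in(0,1]$ and maximize $\Psi$ over the compact set

$$\Big\{(\omega,v):\ \omega_i\le1,\ \ v\ge\eta,\ \ \sum_i\omega_i^2+v\le m+\eta\Big\}.$$

Suppose that a maximizer has a negative coefficient, say $\omega_1$. By (17), $y_0\le\sqrt m<t$. Put $\ell=-g'(t)>0$ and $\mu=-g_{\omega_1}'(t)$.

Within the compact set, variance can be moved from $\omega_1^2$ to $v$, from any nonzero $\omega_i^2$ to $\omega_1^2$, and in both directions between two negative coefficients. By (16) and maximality,

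$$\ell\le\mu,\qquad-g_{\omega_i}'(t)\ge\mu\ \text{ if }\omega_i>0,\qquad-g_{\omega_i}'(t)=\mu\ \text{ if }\omega_i<0. \tag{18}$$

If $t\ge y_2$, then $-g'$ is strictly decreasing on $[t,\infty)$, so $\mu=-\mathbb Eg'(t+|\omega_1|e)<\ell$. This contradicts (18). Hence $y_0<t<y_2$.

It follows that $g''(t)<0$ and that $-g'(y)<\ell$ for every $y<t$. Thus $-g_s'(t)<\ell\le\mu$ for every $s>0$, and (18) shows that no coefficient is positive.

Put $\Omega=\sum_i\omega_i^2$. For each nonzero $\omega_i$, (13) gives

$$\omega_ig_{\omega_i}''(t)=\mu-\ell,\qquad|\omega_i|\mu=g(t)-g_{\omega_i}(t)\le g(t).$$

The second relation implies $g(t)\sum_i|\omega_i|\ge\mu\Omega$. Identity (15) and its derivative at $t$ become

$$tg(t)=\mu\Omega+\ell v,\qquad g(t)-t\ell=(\mu-\ell)\sum_i|\omega_i|-vg''(t).$$

Multiply the last equation by $g(t)$, and use $g''(t)<0$ and $\mu\ge\ell$. We obtain

$$g(t)^2\ge\ell(\mu\Omega+\ell v)+(\mu-\ell)\mu\Omega=\mu^2\Omega+\ell^2v\ge\frac{t^2g(t)^2}{\Omega+v},$$

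where the last step is the Cauchy–Schwarz inequality. Hence $t^2\le\Omega+v\le m+1$, a contradiction.

Every maximizer therefore has nonnegative coefficients. Let $\eta\to0$ along a subsequence on which the maximizers converge. The probability in the lemma is then at most $\Psi(\omega^*,v^*)$ for some $\omega^*\in[0,1]^N$ with $\sum_i(\omega_i^*)^2+v^*\le m$.

By the central limit theorem, the normal term is the limit of $N'$ further exponential terms with coefficients $\sqrt{v^*/N'}$. It remains to prove the lemma for coefficients in $[0,1]$, with $v=0$.

*Step 3: location of the last inflection point.* Suppose that $v=0$ and that there are at least four coefficients, all at least $s>0$. Put $\Omega=\sum_i\omega_i^2$. We show that

$$g''(y)\ge0\qquad\text{for } y\ge\sqrt{\Omega-s^2}-s. \tag{19}$$

Let $y_*$ be a point where $-g'$ attains its maximum $\ell>0$. Then $g''(y_*)=0$.

First, $g''\ge0$ to the right of $y_*$. To see this, note that $g''$ is negative somewhere to the left of $y_*$. Suppose it were also negative at some $y>y_*$. Add a normal term with variance tending to zero. By Step 1, the second derivative of the smoothed density is negative exactly on an interval, so in the limit $g''\le0$ on $[y_*,y]$. This gives $g'(y)<g'(y_*)$, which is impossible.

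Next, put $\delta_i=\ell+g_{\omega_i}'(y_*)$. This is nonnegative because $-g'_{\omega_i}$ is an average of values of $-g'$. By (13),

$$\omega_ig_{\omega_i}''(y_*)=-\delta_i,\qquad\omega_i^2g_{\omega_i}'''(y_*)=\delta_i.$$

Identity (15) and its first two derivatives at $y_*$ give

$$y_*g(y_*)=\Omega\ell-\sum_i\omega_i^2\delta_i,\qquad g(y_*)-y_*\ell=\sum_i\omega_i\delta_i,\qquad2\ell=\sum_i\delta_i.$$

The numbers $\delta_i/(2\ell)$ are thus probability weights. Let $\nu_1$ and $\nu_2$ be the corresponding averages of $\omega_i$ and $\omega_i^2$. Eliminating $g(y_*)$ yields $y_*(y_*+2\nu_1)=\Omega-2\nu_2$. Since $\nu_2\ge\nu_1^2$,

$$(y_*+\nu_1)^2\le\Omega-\nu_1^2.$$

As $\nu_1\ge s$, we conclude that $y_*\le\sqrt{\Omega-s^2}-s$. This proves (19).

*Step 4: nonnegative coefficients.* Let all coefficients lie in $[0,1]$. When $v>0$, (17) shows that the mode of $g_{\omega_i}$ is at most $\omega_i+1\le2<t$. By (16), $\Psi$ is nondecreasing in each coefficient, and by continuity this remains true at $v=0$. After appending zeros and increasing coefficients, we may assume that $v=0$ and $\sum_i\omega_i^2=m$.

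Suppose that some coefficient lies in $(0,1)$. Since $m$ is an integer, at least two do. Let $s$ be the smallest positive coefficient, and let $s'\in[s,1)$ be another. Move variance from $s^2$ to $s'^2$ until $s=0$ or $s'=1$. By (13) and (16), the derivative of $\Psi$ along this path is

$$\tfrac12\big(g_s'(t)-g_{s'}'(t)\big)=\tfrac12(s'-s)\,\tilde g''(t),$$

where $\tilde g$ is the density of $G+se+s'e'$.

Up to translation by $s+s'$, this density is of the type considered in Step 3, with $\Omega=m+s^2+s'^2$. By (19), it is convex to the right of

$$s'+\sqrt{m+s'^2}\le1+\sqrt{m+1}\le t.$$

Hence $\Psi$ does not decrease along the path.

Each such move reduces the number of coefficients in $(0,1)$. After finitely many moves, $m$ coefficients equal $1$ and the others vanish. Then $G$ has the law of $\Gamma_m-m$. ∎

### 6.8 Proof of Lemma 3

For $y>-1$, define

$$w(y)=y\Big(2\int_0^1\frac{s\,ds}{1+sy}\Big)^{1/2},\qquad\text{so that}\qquad\frac{w(y)^2}2=y-\log(1+y).$$

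The map $w$ is an increasing bijection onto $\mathbb R$, and $w(y)/y$ is decreasing. A change of variables shows that the density of $w(\Gamma_m/m-1)$ is proportional to $\exp(-mw^2/2)\,w/y$. Its ratio to the $\mathcal N(0,1/m)$ density is decreasing, so this variable is stochastically smaller than $\mathcal N(0,1/m)$.

Take $\tau=z/\sqrt m$ and $y=\tau+\tau^2/2$. Then $\log(1+y)\le\tau$, so $w(y)\ge\tau$. Hence $\mathbb P(\Gamma_m-m\ge my)\le1-\Phi(z)$, and $my=z\sqrt m+z^2/2$. ∎
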